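\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SX}{\mathcal{S}_X}
\newcommand{\SY}{\mathcal{S}_Y}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\IND}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\title{A short consistency proof for\\ metric space valued Fr\'echet regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gy\"orfi, Humbert and Le Bars estimate the conditional Fr\'echet mean by
choosing, in each cell of a random Voronoi partition, the best of $n$ sampled
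responses. Their main theorem says that this estimate is strongly universally
consistent when the responses lie in a separable Banach space. We give a short
proof, which works in every separable metric space and allows distance ties.
It controls both discretizations in one step, by labeling each nucleus
according to the nearest of finitely many closed sets.
\end{abstract}

\section{Introduction}

Throughout, the predictor $X$ and the response $Y$ are random elements of
separable metric spaces $(\X,\rho_\X)$ and $(\Y,\rho_\Y)$, and measurable means
Borel measurable. We write $\mu$ for the law of $X$, and $\SX$, $\SY$ for the
supports of the laws of $X$ and $Y$. A measurable loss
$\ell:\Y\times\Y\to\R_+$ assigns the risks
\[
R(y)=\EXP\{\ell(Y,y)\}\qquad\text{and}\qquad R(f)=\EXP\{\ell(Y,f(X))\}
\]
to a point $y\in\Y$ and to a measurable map $f:\X\to\Y$. If $y$ or $f$ depends
on data, the expectation is taken over $(X,Y)$ only. A {\it Fr\'echet mean}
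\citep{frechet} and a {\it conditional Fr\'echet mean} are minimizers
\[
\bar m_{Fr}\in\argmin_{y\in\Y}R(y)
\qquad\text{and}\qquad
m_{Fr}(x)\in\argmin_{y\in\Y}\EXP\{\ell(Y,y)\mid X=x\},
\]
where the last expectation is an integral against the conditional law of $Y$.
Statements involving these objects presuppose, as in \citet{ghl}, that they are
well defined and that $m_{Fr}$ is measurable. Integration with respect to $\mu$
then gives
\begin{equation}\label{lower}
R(f)\ge R(m_{Fr})\qquad\text{for every measurable } f:\X\to\Y .
\end{equation}

Our condition on the loss is that, for some finite $L,c,\alpha>0$ and all
$y,y',y''\in\Y$,
\begin{equation}\label{loss}
\ell(y,y')\le L
\qquad\text{and}\qquad
|\ell(y,y')-\ell(y,y'')|\le c\,\rho_\Y(y',y'')^\alpha .
\end{equation}

\begin{example}\label{ex:ghl}
The losses treated by \citet{ghl} are bounded and satisfy
\[
|\ell(y,y')-\ell(y,y'')|\le c\,\ell(y',y'')
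\qquad\text{and}\qquad
\ell(y',y'')\le\rho_\Y(y',y'')^\alpha .
\]
Chaining the two inequalities shows that all of them satisfy \eqref{loss}.
\end{example}

\begin{example}
Suppose that $\Y$ has finite diameter $D>0$, like a finite set of graphs or the
set of probability densities with the $L_1$ distance. Then \eqref{loss} holds
with $\alpha=1$ both for $\ell=\rho_\Y$ (take $c=1$) and for $\ell=\rho_\Y^2$
(take $c=2D$).
\end{example}

Minimization over a general space $\Y$ is rarely feasible, so \citet{ghl}
discretize both $\X$ and $\Y$ by random prototypes. Their main result, Theorem~2
of that paper, is the strong consistency of the resulting regression estimate
for Banach spaces $\Y$. Most of their proof concerns the approximation error. A
monotonicity argument reduces its almost sure convergence to an iterated limit
of expectations. The expectation is then split into one term for each
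discretization, and the term for $\X$ is treated with Lusin's theorem and the
Dugundji extension theorem. The purpose of this note is to replace all of these
steps by one explicit comparison function.

\paragraph{Contributions.}
\begin{enumerate}
\item We give a short proof of the main theorem of \citet{ghl}, stated in
Section~\ref{sec:reg} as Theorem~\ref{thm:reg}. The estimation error is bounded
as in their paper, and the simplification lies in the approximation error.
Neither a linear structure on $\Y$ nor the absence of ties is needed.
\item Their consistency theorem for the Fr\'echet mean, stated in
Section~\ref{sec:mean} as Theorem~\ref{thm:mean}, becomes a special case and
needs no argument of its own.
\end{enumerate}

\section{Empirical Fr\'echet mean}\label{sec:mean}

Let $Y_1,Y_2,\dots$ be independent copies of $Y$. \citet{sverdrup} minimized the
empirical risk over the observations themselves. The variant of \citet{ghl}
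takes its candidates from a second sequence $Y'_1,Y'_2,\dots$ of independent
copies of $Y$, independent of the first.

\paragraph{Algorithm 1.}
Put $\Y_n=\{Y'_1,\dots,Y'_n\}$ and choose
\[
\bar m_n\in\argmin_{y\in\Y_n}\sum_{i=1}^n\ell(Y_i,y).
\]
Here and in Algorithm~2, any measurable choice of minimizer is allowed. Almost
surely all candidates lie in $\SY$, which explains the following hypothesis.

\begin{assumption}\label{as:mean}
The point $\bar m_{Fr}$ belongs to $\SY$.
\end{assumption}

\begin{theorem}\label{thm:mean}
Under \eqref{loss} and Assumption~\ref{as:mean},
$R(\bar m_n)\to R(\bar m_{Fr})$ almost surely.
\end{theorem}

\section{Fr\'echet regression estimate}\label{sec:reg}

Now let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of $(X,Y)$, of which
the first $n$ are observed. The goal is an estimate whose risk tends to
$R(m_{Fr})$ almost surely, without any smoothness of $m_{Fr}$.

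For Euclidean predictors, Fr\'echet regression has been analyzed under
distributional conditions by \citet{petersen} and, with sampled responses as
candidates, by \citet{matabuena}. For predictors in a separable metric space,
\citet{hksw} found a universally consistent classifier, and \citet{gw}
introduced the simpler {\sc Proto-NN} rule, which also covers real responses.
\citet{ck} handle metric losses on separable spaces by a compression scheme with
access to $\eps$-nets of $\Y$. The estimate below is the extension of
{\sc Proto-NN} due to \citet{ghl}.

\paragraph{Construction of the estimate.}
Let $X'_1,X'_2,\dots$ be independent copies of $X$, and let $Y'_1,Y'_2,\dots$
and $\Y_n$ be as above. These two sequences, the prototypes, are jointly
independent of the labeled data. Given an integer $k_n\ge1$, call
$X'_1,\dots,X'_{k_n}$ the nuclei, and let $p_n(x)$ be the nucleus nearest to
$x$, with ties going to the smallest index. The level sets of $p_n$ are the
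Voronoi cells. They are Borel sets, and there are at most $k_n$ of them.

\paragraph{Algorithm 2.}
Making one choice for each cell, put
\[
m_n(x)\in\argmin_{y\in\Y_n}\sum_{i=1}^n\ell(Y_i,y)\,\IND_{\{p_n(X_i)=p_n(x)\}} .
\]
We keep the support hypothesis of \citet{ghl}.

\begin{assumption}\label{as:reg}
The function $m_{Fr}$ takes its values in $\SY$.
\end{assumption}

\begin{theorem}\label{thm:reg}
Let $\X$ and $\Y$ be separable metric spaces, and let \eqref{loss} and
Assumption~\ref{as:reg} hold. If $k_n\to\infty$ and $k_n\ln n/n\to0$, then
\[
\lim_n R(m_n)=R(m_{Fr})\qquad\text{a.s.}
\]
\end{theorem}

By Example~\ref{ex:ghl}, this contains Theorem~2 of \citet{ghl}, which assumes
in addition that $\Y$ is a Banach space and that ties have probability zero.

The heart of the matter is to exhibit one good labeling of the nuclei. We cover
most of $\X$ by finitely many closed sets, on each of which $m_{Fr}$ stays near
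a single prototype $Y'_i$, and give every nucleus the label of the nearest set.
A point has positive distance from each closed set that misses it, so
eventually it receives the label of a set that contains it.

The ingredients are classical. Shrinking the preimages of small balls to closed
sets is the first step in the usual proof of Lusin's theorem
\citep[Section~7.5]{dudley}. That nearest neighbors recover a labeling at points
where it is locally constant goes back to \citet{ch}; see also the functions
with negligible boundary of \citet{ds}. The closest earlier argument is that of
\citet{gw} for real responses. It also passes to the limit along a fixed
realization of the nuclei, but it relies on Lipschitz approximation and on
averages over cells.

Our route also avoids two steps in the February 2026 version of \citet{ghl} that
do not hold as written. One is that adding a nucleus cannot increase the
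smallest risk of a cellwise constant function. The other is that the continuous
approximation of $m_{Fr}$ provides labels in $\SY$.

\begin{example}
Let $X$ be uniform on $\X=[0,1]$, let $\Y=\R$, $Y=\IND_{\{X>1/2\}}$ and
$\ell(y,y')=\min\{1,|y-y'|\}$, and suppose that $\Y_n=\{0,1\}$. For the nuclei
$1/4$ and $3/4$ the smallest risk is $0$. A third nucleus at $1/2$ creates the
cell $(3/8,5/8)$ and raises the smallest risk to $1/8$. An increase persists
under small perturbations of the nuclei, so it has positive probability.
Moreover, a continuous function that agrees with $m_{Fr}$ on a set of measure
greater than $1/2$ must take values outside $\SY=\{0,1\}$.
\end{example}

\section{Proofs}\label{sec:proofs}

Besides the lemmas of Borel--Cantelli and Fatou, we use three textbook facts.
\begin{itemize}
\item[(a)] If $Z_1,\dots,Z_n$ are i.i.d.\ with values in $[0,L]$ and $t>0$, then
their average differs from $\EXP\{Z_1\}$ by more than $t$ with probability at
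most $2e^{-2nt^2/L^2}$ \citep{hoeffding}.
\item[(b)] For every Borel set $E\subseteq\X$ and every $\delta>0$, there is a
closed set $C\subseteq E$ with $\mu(E\setminus C)<\delta$. This holds for any
probability measure on any metric space \citep[Theorem~1.1]{billingsley}.
\item[(c)] In a separable metric space, the support of a probability measure has
measure one, and an i.i.d.\ sequence from that measure is almost surely dense in
the support \citep[cf.][]{ch}. Indeed, take a countable base of open sets. The
union of its null members is the complement of the support, and each of the
other members is almost surely visited.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:mean}}

Apply Theorem~\ref{thm:reg} to a one-point space $\X$, with
$k_n=\lceil\sqrt n\,\rceil$. There is a single cell, so we may take
$m_n\equiv\bar m_n$ and $m_{Fr}\equiv\bar m_{Fr}$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:reg}}

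Let $\F_n$ be the set of functions $\X\to\Y_n$ that are constant on each cell,
so that $|\F_n|\le n^{k_n}$. In view of \eqref{lower}, it is enough to show that
almost surely each bracket in
\[
R(m_n)-R(m_{Fr})
=\Big[R(m_n)-\min_{f\in\F_n}R(f)\Big]+\Big[\min_{f\in\F_n}R(f)-R(m_{Fr})\Big]
\]
has upper limit at most $0$.

\subsection*{Controlling the estimation error}

By construction, $m_n$ minimizes $R_n(f)=\frac1n\sum_{i=1}^n\ell(Y_i,f(X_i))$
over $\F_n$. Hence the first bracket is at most $2\Delta_n$, where
$\Delta_n=\max_{f\in\F_n}|R_n(f)-R(f)|$. The class $\F_n$ depends only on the
prototypes. Conditioning on them, we get from (a) and the union bound that
\[
\PROB\{\Delta_n>t\}\le2\exp\big(k_n\ln n-2nt^2/L^2\big),\qquad t>0 .
\]
This is summable in $n$ because $k_n\ln n=o(n)$, so $\Delta_n\to0$ almost
surely.

\subsection*{Controlling the approximation error}

By (c), almost surely $(X'_j)$ is dense in $\SX$ and $(Y'_i)$ is dense in $\SY$.
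Fix such a realization of the prototypes, and let $\eps>0$. Since $m_{Fr}$ takes
its values in $\SY$, the Borel sets
\[
E_i=\{x\in\X:\rho_\Y(Y'_i,m_{Fr}(x))<\eps\},\qquad i\ge1,
\]
cover $\X$. By (b), choose closed sets $C_i\subseteq E_i$ with
$\mu(E_i\setminus C_i)<\eps2^{-i}$. Their union has measure greater than
$1-\eps$, and therefore so does $C=C_1\cup\dots\cup C_r$ for some finite $r$.
With the convention $\rho_\X(\cdot,\emptyset)=\infty$, define
\[
f_n(x)=Y'_i,\qquad
\text{where $i$ is the first index in $\{1,\dots,r\}$ that minimizes }
\rho_\X(p_n(x),C_i).
\]
This depends on $x$ only through $p_n(x)$, so $f_n\in\F_n$ for $n\ge r$.

Let $x\in C\cap\SX$. As $k_n\to\infty$, we have $p_n(x)\to x$, and so
$\rho_\X(p_n(x),C_i)\to\rho_\X(x,C_i)$ for each $i\le r$. This limit is zero if
$x\in C_i$, which happens for at least one $i\le r$. Otherwise it is positive,
because $C_i$ is closed. Thus, for all large $n$, the minimizing index $i$
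satisfies $x\in C_i\subseteq E_i$, which gives
$\rho_\Y(f_n(x),m_{Fr}(x))<\eps$. By \eqref{loss}, for all $x\in\SX$ and
$y\in\Y$,
\[
\limsup_n\ell(y,f_n(x))
\le\ell(y,m_{Fr}(x))+c\,\eps^\alpha+L\,\IND_{\{x\notin C\}} .
\]
Integrate against the law of $(X,Y)$. Since $\mu(\SX)=1$ and $\ell\le L$,
Fatou's lemma yields
\[
\limsup_n\min_{f\in\F_n}R(f)\le\limsup_nR(f_n)
\le R(m_{Fr})+c\,\eps^\alpha+L\eps .
\]
The left-hand side does not depend on $\eps$, and letting $\eps\downarrow0$
completes the proof. \hfill$\square$

\end{document}
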